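# An Exact Scaling Law for the Adaptation Gap Under Subgroup Fisher Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** One low-rank adapter usually has to serve several subgroups. If each could be fitted by a private adapter of rank $r$, what rank does a shared adapter need to match full fine-tuning on all of them? We answer this for Kronecker-factored Fishers that agree up to a factor $\kappa$. Over all widths and numbers of groups, the worst-case loss that a rank-$R$ adapter concedes to full fine-tuning is $(R/r)^{-\alpha(\kappa)+o(1)}$, where a trace inequality determines $\alpha(\kappa)$ exactly. The exponent equals $1$ if and only if $\kappa\le17+12\sqrt2$, and it is asymptotic to $2.1338\ldots\,\kappa^{-1/4}$. For large $\kappa$ and any number of groups from six upward, accuracy $\varepsilon$ takes rank $r(1/\varepsilon)^{\Theta(\kappa^{1/4})}$. Three groups can already force a rank exponential in a power of $\kappa$, while two need only polylogarithmic rank. Generalized eigenvalues of the reachable Fishers certify $\kappa$. Their traces and Frobenius discrepancies at initialization do not.

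## 1 Introduction

A rank that suffices for each subgroup separately need not suffice for the subgroups together. When all groups have the same Fisher, every Pareto-optimal update is an average of their private updates. When the Fishers differ, helping one group disturbs a second, repairing the second disturbs a third, and each repair can consume more rank.

Jalal, Deb and Salekin (2026) propose to reduce subgroup gaps by matching *reachable Fishers*, the subgroup Fishers restricted to the directions an adapter can move in. Their guarantees describe small steps, mostly at points where subgroup gradients agree. They leave open how Fisher mismatch affects the losses an adapter can finally achieve. We therefore ask: *how much rank does a given mismatch cost?*

We define the adaptation gap globally, as the loss some subgroup must concede when an arbitrary full update is replaced by the best update of rank $R$. This needs no gradient matching, no step-size restriction and no choice of factorization. Our contributions:

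- **We find the exact scaling law.** For every mismatch $\kappa$, the worst-case gap decays as a power of the rank, and we characterize the power (Theorem 1).
- **We locate a threshold and a fourth-root law.** Mismatch leaves the exponent unchanged up to $\kappa=17+12\sqrt2$. The exponent then falls, asymptotically like $\kappa^{-1/4}$ with an explicit constant (Theorem 2).
- **We determine the rank budget.** It is exponential in $\kappa^{1/4}$, and six groups are as hard as arbitrarily many, up to the constant in the exponent (Theorem 3). Exponential rank can be necessary for even slight progress on the worst group (Theorem 4).
- **We identify a sufficient audit.** A Loewner comparison of reachable Fishers at one adapter point bounds $\kappa$ (Proposition 1).

**Takeaways.** Under Kronecker curvature, matrix-level Fisher matching has a global justification: it controls the rate at which rank buys subgroup performance. The results concern worst-case attainable losses, not the trajectory of an optimizer.

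## 2 Related work

**Adapters and subgroups.** Experiments disagree on whether LoRA (Hu et al., 2022) is less fair than full fine-tuning (Ding et al., 2024; Das et al., 2024). Rank bounds for approximating a given target are known (Zeng and Lee, 2024; Conangla Planes, 2026). Zheng and Proutiere (2026) find optimal adapter subspaces for a single Kronecker curvature. Fair PCA shares one projection among several groups (Tantipongpipat et al., 2019). In our problem each group's own target has low rank, and high rank arises only from combining them.

**Matrix equations.** Pareto-optimal updates are Fisher-weighted merges (Matena and Raffel, 2022), so they solve multiterm Sylvester equations $\sum_a\pi_aG_aWC_a=g$. With two terms, singular values decay exponentially (Beckermann and Townsend, 2017). Benner and Breiten (2013) allow extra terms of low rank.

The closest general result is Theorem 2 of Kressner and Uschmajew (2016). For $K$ terms and condition number $\kappa$, it bounds the squared approximation error with a decay exponent of about $4/(\kappa\log(K+2))$. Chebyshev acceleration would replace $\kappa$ there by $\sqrt\kappa$. They assume conditioning of the sum, whereas we assume it of each term. Under that assumption we remove $K$, reach $\kappa^{1/4}$, and prove optimality. Kim et al. (2025) obtain related decay bounds for quantum states from nuclear-norm growth. Magajna (2011) shows that sums with positive coefficients can have nonpositive spectrum on the space of bounded operators.

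**Sources of the techniques.** Our trace inequality is a matrix analogue of $L^p$-dissipativity (Cialdea and Maz'ya, 2005), and its endpoint is the Jordan-product problem solved by Strang (1962). Theorem 3(i) adapts the weighted estimates of Agmon (1982). The scale-invariant spectra in the lower bounds are inspired by embezzling states (van Dam and Hayden, 2003). The constant $\max_z z/\cosh z$ also governs the entangling capacity of the Ising interaction (Childs et al., 2003).

## 3 Fisher geometry of the adaptation gap

We define the gap (Section 3.1), determine its decay and the rank it demands (Section 3.2), and connect it to reachable Fishers (Section 3.3). Appendix A contains the proofs.

### 3.1 Setup and the governing inequality

A frozen weight receives an update $W\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$. A rank-$R$ adapter reaches exactly the updates $BA$ of rank at most $R$. For matrices, $\|\cdot\|_p$ is the Schatten norm, so $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. An *instance* is a finite family of groups satisfying two assumptions.

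**Assumption A1 (Kronecker curvature).** Group $a$ has excess loss
$$L_a(W)=\langle W-\Delta_a,F_a(W-\Delta_a)\rangle,\qquad F_a(X)=G_aXC_a,\qquad G_a,C_a\succ0 .$$
Up to a factor of two, this is exact for linear-Gaussian regression with input second moment $C_a$ and noise precision $G_a$. For a layer of a deep network it is the K-FAC quadratic model (Martens and Grosse, 2015).

**Assumption A2 (each group is easy alone).** Every group has $\operatorname{rank}\Delta_a\le r$ and $L_a(0)\le1$.

**Mismatch.** The groups are *$\kappa$-matched* if some Kronecker operator $F_0\succ0$ satisfies $F_0\preceq F_a\preceq\kappa F_0$ for all $a$. Whitening by $F_0$ preserves rank, so we take $F_0=I$. After moving a scalar between the factors, each pair $(G_a,C_a)$ is then *admissible*:
$$G\succeq I,\qquad C\succeq I,\qquad \|G\|_\infty\|C\|_\infty\le\kappa .$$

**Adaptation gap.** Define
$$\operatorname{gap}(R)=\sup_W\ \min_{\operatorname{rank}Z\le R}\ \max_a\,[L_a(Z)-L_a(W)] .$$
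Thus $\operatorname{gap}(R)\le\varepsilon$ says that every outcome of full fine-tuning can be matched to within $\varepsilon$ on all groups at once. Let $\Gamma_\kappa(r,R)$ be the supremum of $\operatorname{gap}(R)$ over $\kappa$-matched instances of all widths and with any number of groups.

**The exponent.** Let $\alpha(\kappa)$ be the largest $\alpha\in[0,1]$ such that
$$\operatorname{tr}\big(V^{1-\alpha}\,G\,V^{1+\alpha}\,C\big)\ge0\tag{1}$$
for all $V\succ0$ and all admissible pairs $(G,C)$ of any common size. The set of such $\alpha$ is closed and contains $0$, so the maximum exists.

### 3.2 Two questions: rate and budget

**Theorem 1 (Exact scaling law).** *For $\kappa\ge1$ and $R\ge r$,*
$$\Gamma_\kappa(r,R)\le11\kappa^2\log^2(eR/r)\,(r/R)^{\alpha(\kappa)} .$$
*For every $\beta>\alpha(\kappa)$ there is $c=c(\kappa,\beta)>0$ such that $\Gamma_\kappa(r,R)\ge c\,(r/R)^\beta$ for all $R\ge r$. Hence $\Gamma_\kappa(r,R)=(R/r)^{-\alpha(\kappa)+o(1)}$ as $R/r\to\infty$.*

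The upper bound is achieved by a truncated SVD of a Pareto-optimal update in whitened coordinates. For such updates it controls $|L_a(Z)-L_a(W)|$, so every signed subgroup gap $L_a-L_b$ is reproduced to within twice the bound.

**Theorem 2 (Threshold and fourth-root law).**

*(i) $\alpha(\kappa)=1$ if and only if $\kappa\le17+12\sqrt2$.*

*(ii) As $\kappa\to\infty$,*
$$\alpha(\kappa)=\big(c_*+O(\kappa^{-1/2})\big)\kappa^{-1/4},\qquad c_*=\sqrt2\,\min_{z>0}\frac{\cosh z}{z}=2.1338\ldots$$

*Takeaway.* For $\kappa\le33$, halving the worst-case gap asymptotically takes twice the rank. At $\kappa=10^4$ the proof gives $0.20<\alpha<0.23$, and halving takes more than twenty times the rank.

A budget at fixed accuracy requires bounds that are uniform in $\kappa$. We also want a lower bound with few groups, since the one in Theorem 1 lets their number grow.

**Theorem 3 (Rank budget).**

*(i) For all $\kappa\ge1$ and all $r,R\ge1$,* $\ \Gamma_\kappa(r,R)\le68\,(\kappa^2r/R)^{\kappa^{-1/4}}$.

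*(ii) For $\kappa\ge37^2$ and $R\ge r$, some $\kappa$-matched instance with six groups has $\operatorname{gap}(R)\ge c\,(r/R)^{18\kappa^{-1/4}}$, where $c>0$ is absolute.*

*Consequently, for $K\ge6$, $\kappa\ge37^2$ and $\varepsilon$ below an absolute constant, the least rank guaranteeing gap at most $\varepsilon$ for $K$ groups is $r(1/\varepsilon)^{\Theta(\kappa^{1/4})}$, with absolute implied constants.*

The gap can be almost the entire benefit of fine-tuning.

**Theorem 4 (Exponential rank for worst-group progress).** *Fix $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$ such that, for all sufficiently large $\kappa$, some $\kappa$-matched instance with six groups has the following properties.*

- *One group has a rank-one target and $L_a(0)=1$. The others have target $0$.*
- *Some update $W$ has $\max_aL_a(W)\le\varepsilon$.*
- *Every $Z$ of rank at most $\exp(c_\varepsilon\kappa^{1/4})$ has $\max_aL_a(Z)\ge1-\varepsilon$.*

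*The same holds with three groups and $\kappa^{1/44}$ in place of $\kappa^{1/4}$.*

*Takeaway.* The six-group instance has width $d=\exp(\Theta(\kappa^{1/4}))$. A mismatch of order $\log^4d$ can therefore turn a rank-one correction into a problem of rank $d^{\Omega(1)}$.

The table collects the budgets for large $\kappa$ and small $\varepsilon$.

| Groups | Rank that guarantees gap at most $\varepsilon$ | Source |
|---|---|---|
| 2 | $O(r\log\kappa\,\log(\kappa/\varepsilon))$ | classical; Remark 1 |
| 3 to 5 | between $\exp(c\kappa^{1/44})$ and the next row | Theorems 3 and 4 |
| 6 or more | $r(1/\varepsilon)^{\Theta(\kappa^{1/4})}$ | Theorem 3 |

### 3.3 What a reachable-Fisher audit can certify

At an adapter point $(A,B)$, the reachable Fisher $F_a^{\rm R}$ is the quadratic form $(\dot A,\dot B)\mapsto\langle X,F_aX\rangle$, where $X=\dot BA+B\dot A$.

**Proposition 1 (Audits).**

*(i) If $F_a^{\rm R}\preceq\rho F_b^{\rm R}$ for all $a,b$ at one point with $A\ne0$ and $B\ne0$, then the groups are $\rho^6$-matched.*

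*(ii) Fix $\delta>0$ and an adapter rank. The six-group instance of Theorem 4 can be chosen so that all Fishers have the same spectrum and, at $B=0$ with standard Gaussian $A$,*
$$|\operatorname{tr}F_a^{\rm R}-\operatorname{tr}F_b^{\rm R}|\le\delta\operatorname{tr}F_a^{\rm R},\qquad\|F_a^{\rm R}-F_b^{\rm R}\|_2\le\delta\|F_a^{\rm R}\|_2$$
*for all $a,b$, with probability at least $1-\delta$.*

Jalal et al. observe that generalized eigenvalues of reachable Fishers do not depend on coordinates. Part (i) turns them into a global guarantee.

### 3.4 Scope: Kronecker curvature versus general curvature

The upper bound of Theorem 1 extends, with $\kappa^3$ in place of $\kappa^2$, to nonquadratic losses whose curvature is everywhere an average of admissible Kronecker operators (Remark 2). Some such structure is necessary. With arbitrary Fishers, two almost identical curvatures can already produce a gap that does not decay with rank uniformly in the width (Remark 3).

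## 4 Discussion and conclusion

Fisher mismatch sets the exchange rate between adapter rank and subgroup loss. Moderate mismatch preserves the worst-case exponent of perfectly matched groups. Large mismatch can make sharing exponentially more expensive than keeping private adapters.

**Scope and outlook.** We have not found a closed form for $\alpha(\kappa)$ above the threshold. Matrices of size two determine both parts of Theorem 2, and we conjecture that they determine (1) for every $\kappa$. The correct power of $\kappa$ for three, four and five groups is also open, as is how closely trained networks approach the worst case.

## Appendix A Proofs and additional results

Throughout, $\tau=\sqrt\kappa-1$, and $\circ$ is the entrywise product.

### A.1 Pooling, truncation and the diagonal reduction

For a probability vector $\pi$ put
$$L_\pi=\sum_a\pi_aL_a,\quad F_\pi=\sum_a\pi_aF_a,\quad g_\pi=\sum_a\pi_aF_a\Delta_a,\quad W_\pi=F_\pi^{-1}g_\pi .$$
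Then
$$L_\pi(Z)-L_\pi(W_\pi)=\langle Z-W_\pi,F_\pi(Z-W_\pi)\rangle.\tag{2}$$
By A2, $\|\Delta_a\|_2\le1$ and $\|F_a\Delta_a\|_2\le\sqrt\kappa$. Both matrices have rank at most $r$, so for $1\le p\le2$,
$$\|\Delta_a\|_p\le r^{1/p-1/2},\qquad\|g_\pi\|_p\le\sqrt\kappa\,r^{1/p-1/2}.\tag{3}$$

**Lemma 1 (Tails force gaps).** *Suppose an instance with targets of rank at most one has $F_\pi\succeq\mu I$. For each $r$ there is an instance with targets of rank at most $r$, with the same $\kappa$ and number of groups, for which*
$$\operatorname{gap}(R)\ge\mu\sum_{i>\lceil R/r\rceil}\sigma_i(W_\pi)^2 .$$

*Proof.* Use the factors $G_a\otimes I_r$ and $C_a\otimes I_r$, and the targets $r^{-1/2}\Delta_a\otimes I_r$. The pooled minimizer becomes $r^{-1/2}W_\pi\otimes I_r$. Bound the maximum over groups from below by the $\pi$-average, then apply (2) and the Eckart–Young theorem. ∎

**Lemma 2 (Truncation).** *Let $\alpha\in[0,1]$ and $p=2/(1+\alpha)$, and suppose $\|W\|_p,\|\Delta_a\|_p\le T$. The rank-$R$ truncated SVD $Z$ of $W$ satisfies $|L_a(Z)-L_a(W)|\le4\kappa T^2R^{-\alpha}$.*

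*Proof.* Let $p'$ be conjugate to $p$. The discarded singular values are at most $TR^{-1/p}$, so
$$\|Z-W\|_{p'}\le(TR^{-1/p})^{1-p/p'}T^{p/p'}=TR^{-\alpha}.$$
The loss difference is $\langle F_a(Z+W-2\Delta_a),Z-W\rangle$, whose first argument has $p$-norm at most $4\kappa T$. Apply Hölder's inequality. ∎

Take a compact SVD $W_\pi=U_1\operatorname{diag}(w)U_2^\top$ with $w>0$. (The case $W_\pi=0$ is trivial below.) Set
$$M=\sum_a\pi_a(U_1^\top G_aU_1)\circ(U_2^\top C_aU_2).$$
The compressed pairs are admissible. For $X=U_1\operatorname{diag}(x)U_2^\top$, the vector $Mx$ is the diagonal of $U_1^\top F_\pi(X)U_2$. Hence
$$x^\top Mx=\langle X,F_\pi X\rangle,\qquad\|Mx\|_p\le\|F_\pi X\|_p,\qquad M\succeq I.\tag{4}$$

For $\alpha\in[0,1]$ define $\gamma(\alpha)=\sup_z\sinh^2(\alpha z)/\cosh^2z$. Comparing power series gives $\sinh^2(\alpha z)\le\alpha^2\sinh^2z$ and $\sinh^2(\alpha z)\le\alpha^2z^2+\alpha^4\sinh^2z$. Therefore
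$$\gamma(\alpha)\le\min\{\alpha^2,\ 2\alpha^2/c_*^2+\alpha^4\}.\tag{5}$$

**Lemma 3 (Interaction between scales).** *Let $M$ be an average of products $G\circ C$ of admissible pairs. Let $v>0$ and $z_{ij}=\frac12\log(v_i/v_j)$. If $0\le e_{ij}\le2v_iv_j\sinh^2(\alpha z_{ij})$, then*
$$\sum_{ij}M_{ij}e_{ij}\ge-\tfrac12\tau\gamma(\alpha)\,v^\top Mv .$$

*Proof.* By linearity it suffices to treat one pair. Write $G=I+X$ and $C=I+Y$. Then $X,Y\succeq0$, and $(1+\|X\|_\infty)(1+\|Y\|_\infty)\le\kappa$ implies $\|X\|_\infty\|Y\|_\infty\le\tau^2$.

Split $M=D+N$, where $D$ is diagonal with $D_{ii}=1+X_{ii}+Y_{ii}$. The matrix $N=X\circ Y$ is positive semidefinite by the Schur product theorem. Cauchy–Schwarz gives
$$\sum_j|N_{ij}|\le\sqrt{(X^2)_{ii}(Y^2)_{ii}}\le\tau\sqrt{X_{ii}Y_{ii}}\le\tfrac12\tau D_{ii}.$$
Let $N^\pm$ be the entrywise positive and negative parts of $N$. Since $v^\top Nv\ge0$,
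$$\sum N^-_{ij}v_iv_j\le\sum N^+_{ij}v_iv_j\le\sum N^+_{ij}v_i^2 .$$
Write $\gamma=\gamma(\alpha)$. We have $e_{ii}=0$ and $e_{ij}\le2\gamma v_iv_j\cosh^2z_{ij}=\frac\gamma2(v_i+v_j)^2$. Thus
$$-\sum M_{ij}e_{ij}\le\gamma\sum N^-_{ij}(v_i^2+v_iv_j)\le\gamma\sum|N_{ij}|v_i^2\le\tfrac12\tau\gamma\,v^\top Dv .$$
Finally, $D\preceq M$. ∎

### A.2 The scaling law

**Proof of the upper bound in Theorem 1.** Fix $\eta\in(0,1]$ and put
$$\alpha=(1-\eta)\alpha(\kappa),\qquad p=\frac2{1+\alpha},\qquad q=\frac2{1+\alpha(\kappa)}.$$
Then $1/p=\eta/2+(1-\eta)/q$. Fix $\pi$, and take $w$ and $M$ as in (4).

Let $x$ have no zero entries. Apply (1) at $\alpha(\kappa)$ with $V=\operatorname{diag}(|x_i|^{q/2})$, after conjugating each first factor by $\operatorname{diag}(\operatorname{sgn}x_i)$. This gives
$$\sum_i\operatorname{sgn}(x_i)|x_i|^{q-1}(Mx)_i\ge0 .$$
Hölder's inequality then yields $\|(I+sM)x\|_q\ge\|x\|_q$ for $s>0$. By continuity this holds for every $x$.

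So $(I+sM)^{-1}$ has norm at most $1$ on $\ell^q$ and at most $(1+s)^{-1}$ on $\ell^2$. A real matrix has the same $\ell^q\to\ell^q$ norm over $\mathbb R$ and $\mathbb C$. The Riesz–Thorin theorem therefore bounds the norm on $\ell^p$ by $(1+s)^{-\eta}$, and so
$$(1+s)^\eta\|w\|_p\le\|w\|_p+s\|Mw\|_p .$$
Letting $s\to0$ and using (4) and (3),
$$\|W_\pi\|_p\le\eta^{-1}\|g_\pi\|_p\le\eta^{-1}\sqrt\kappa\,r^{\alpha/2}.\tag{6}$$

Now let $W$ be any update. The minimizer of the convex function $\max_a[L_a(\cdot)-L_a(W)]$ is no worse than $W$ for any group. Its optimality condition shows that it equals some $W_\pi$. Lemma 2 and (6) give
$$\operatorname{gap}(R)\le4\kappa^2\eta^{-2}(r/R)^{(1-\eta)\alpha(\kappa)}.$$
Choose $\eta=1/\log(eR/r)$ and use $4e<11$. ∎

**Proof of the lower bound in Theorem 1.** Put $n=\lceil R/r\rceil$.

*Step 1: arbitrary right-hand sides.* Let $F=\sum_a\pi_aF_a$ be a finite average of admissible Kronecker operators, and let $\|g\|_1\le1$. By the SVD, $g$ is a convex combination $\sum_l\pi'_lg_l$ with $\operatorname{rank}g_l\le1$ and $\|g_l\|_2\le1$. Give group $(a,l)$ the Fisher $F_a$, the target $F_a^{-1}g_l$ and the weight $\pi_a\pi'_l$. Then A2 holds with rank one, and the pooled minimizer is $F^{-1}g$. By Lemma 1,
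$$\Gamma_\kappa(r,R)\ge\sum_{i>n}\sigma_i(F^{-1}g)^2.\tag{7}$$
Taking $F=I$ and $g=I_{2n}/(2n)$ gives $\Gamma_\kappa(r,R)\ge1/(4n)$. This settles $\beta\ge1$.

*Step 2: repeating a violation at every scale.* Let $\alpha(\kappa)<\beta<1$ and $p=2/(1+\beta)$. Inequality (1) fails at $\beta$ for some $G,C,V$. Diagonalize $V$, let $w$ be the diagonal of $V^{1+\beta}$, and put $b=(G\circ C)w$. Then
$$f:=-\sum_iw_i^{p-1}b_i>0 .$$
By scaling and a small perturbation, we may assume $w_i=\zeta^{\ell_i}$, with $\zeta\in(0,1)$ and integers $0\le\ell_i\le\ell$. Implied constants below depend only on these data and $\beta$.

For $H\ge\ell$, let $W_H$ be the direct sum, over $0\le k\le H$, of

- $n_k=\lceil\zeta^{-pk}\rceil$ blocks $\zeta^k\operatorname{diag}(w)$, each carrying the pair $(G,C)$;
- $m_k=\lceil f\zeta^{-pk}\rceil$ scalar blocks $\zeta^k$, each carrying the pair $(1,1)$.

The direct sum $(\widehat G,\widehat C)$ of these pairs is admissible. Let $F$ be the average of the Kronecker operators with factors $(O\widehat GO^\top,O\widehat CO^\top)$, over all signed permutation matrices $O$ that commute with $W_H$.

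*Step 3: cancellation.* The matrix $F(W_H)$ is the average of $O\widehat GW_H\widehat CO^\top$. It is therefore diagonal, and constant on each eigenspace of $W_H$. Its trace on the eigenspace for $\zeta^j$ is
$$s_j=\sum_in_{j-\ell_i}\zeta^{j-\ell_i}b_i+m_j\zeta^j,$$
where $n_k=m_k=0$ outside $[0,H]$. For $\ell\le j\le H$, removing the ceilings would give
$$\zeta^{(1-p)j}\Big(\sum_iw_i^{p-1}b_i+f\Big)=0 .$$
So $s_j=O(\zeta^j)$ in this range, and $s_j=O(1)$ for $j<\ell$.

Split $F(W_H)=g_H+h_H$, where $g_H$ contains the levels $j\le H$. Then $\|g_H\|_1=\sum_{j\le H}|s_j|\le T$, with $T>0$ independent of $H$. The remainder has $O(\zeta^{-pH})$ nonzero entries, each of size $O(\zeta^H)$. Since $p<2$ and $F\succeq I$,
$$\|F^{-1}g_H-W_H\|_2\le\|h_H\|_2\to0\qquad(H\to\infty).$$

*Step 4: the tail.* Let $k\ge0$ be least with $f\zeta^{-pk}\ge2n$, so that $\zeta^k=\Omega(n^{-1/p})$. For $H\ge k$, the matrix $W_H$ has at least $2n$ singular values equal to $\zeta^k$. Its squared distance from the matrices of rank at most $n$ is thus at least $n\zeta^{2k}=\Omega(n^{-\beta})$. Apply (7) to $g_H/T$ and let $H\to\infty$. ∎

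### A.3 The value of the exponent

**Proof of Theorem 2.** For $x\in(0,1)$ we use the admissible pair
$$G=I+\tau p_+p_+^\top,\qquad C=I+\tau p_-p_-^\top,\qquad p_\pm=(\sqrt x,\pm\sqrt{1-x})^\top.\tag{8}$$
The diagonal entries of $G\circ C$ are $(1+\tau x)^2$ and $(1+\tau(1-x))^2$. Its off-diagonal entry is $-\tau^2x(1-x)$.

(i) At $\alpha=1$, condition (1) says that $\langle Gu,Cu\rangle\ge0$ for every vector $u$ and every admissible pair. Kantorovich's inequality states that, if $G\succ0$ has condition number at most $t$, then the angle between $u$ and $Gu$ is at most $\vartheta(\frac12\log t)$, where $\vartheta(s)=\arccos(1/\cosh s)$.

Since $\vartheta'(s)=1/\cosh s$, the function $\vartheta$ is increasing and concave on $[0,\infty)$. The angle between $Gu$ and $Cu$ is therefore at most $2\vartheta(\frac14\log\kappa)$. This is at most $\pi/2$ when $\kappa\le(1+\sqrt2)^4=17+12\sqrt2$.

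For larger $\kappa$ we have $\tau>2+2\sqrt2$. The pair (8) with $x=(\tau-2)/(4\tau)$ then gives
$$(GC)_{11}=(1+\tau x)^2-\tau^2x(1-x)=1-(\tau-2)^2/8<0 .$$

(ii) We may take $V=\operatorname{diag}(v)$. With $M=G\circ C$ and $z_{ij}$ as in Lemma 3, symmetrizing in $i,j$ gives
$$\operatorname{tr}(V^{1-\alpha}GV^{1+\alpha}C)=v^\top Mv+2\sum_{ij}M_{ij}v_iv_j\sinh^2(\alpha z_{ij}).\tag{9}$$
By Lemma 3, (1) holds whenever $\tau\gamma(\alpha)\le2$. With (5), this gives $\alpha(\kappa)\ge c_*\tau^{-1/2}(1-O(1/\tau))$.

Conversely, use (8) with $v=(1-x,x)$ and $z=\frac12\log\frac{1-x}x$, so that $4x(1-x)=1/\cosh^2z$. Dividing (9) by $x(1-x)$ gives
$$2\cosh2z+2\tau-\tau^2\,\frac{\sinh^2(\alpha z)}{\cosh^2z}.$$
This must be nonnegative at $\alpha=\alpha(\kappa)$. Take the minimizer $z_*$ of $\cosh z/z$ and use $\sinh(\alpha z_*)\ge\alpha z_*$. We obtain
$$\alpha(\kappa)\le c_*\tau^{-1/2}\sqrt{1+\cosh(2z_*)/\tau}.$$
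Both bounds equal $c_*\kappa^{-1/4}(1+O(\kappa^{-1/2}))$. ∎

### A.4 A uniform upper bound

**Proof of Theorem 3(i).** Put $\alpha=\kappa^{-1/4}$, so that $\tau\gamma(\alpha)\le1$ by (5). The choice $Z=0$ shows that $\operatorname{gap}(R)\le1$. We may therefore assume
$$\Lambda:=\big(R/(\kappa^2r)\big)^{\alpha/2}\ge1 .$$
Put $\theta=(\kappa r)^{-1/2}$.

*Step 1: a weighted energy estimate.* Fix $\pi$, take $w$ and $M$ as in (4), and put $b=Mw$. By (2)–(4),
$$\|b\|_1\le1/\theta,\qquad w^\top b=L_\pi(0)-L_\pi(W_\pi)\le1 .$$
Define $\phi_i=\max\{1,\theta/w_i\}^{\alpha/(1+\alpha)}$ and $v=\phi\circ w$. Then $\phi_i=\max\{1,\theta/v_i\}^\alpha$, so
$$|\log(\phi_i/\phi_j)|\le\alpha|\log(v_i/v_j)| .$$

Let $\psi$ be either $\phi$ or its entrywise minimum with $\Lambda$. In both cases
$$e_{ij}:=\tfrac12w_iw_j(\psi_i-\psi_j)^2\le\tfrac12w_iw_j(\phi_i-\phi_j)^2=2v_iv_j\sinh^2\!\big(\tfrac12\log(\phi_i/\phi_j)\big),$$
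so Lemma 3 applies. Also $0\le(\psi_i^2-1)w_i\le\theta$, because $2\alpha/(1+\alpha)\le1$. Therefore
$$(\psi\circ w)^\top M(\psi\circ w)=\sum_i\psi_i^2w_ib_i-\sum_{ij}M_{ij}e_{ij}\le2+\tfrac12v^\top Mv.\tag{10}$$
The choice $\psi=\phi$ gives $\|v\|_2^2\le v^\top Mv\le4$. The left side of (10) is then at most $4$ for the other choice too.

*Step 2: a good update of bounded nuclear norm.* Take $\psi=\min\{\phi,\Lambda\}$, put $z_i=(1-\psi_i/\Lambda)w_i$, and let $Z_\pi=U_1\operatorname{diag}(z)U_2^\top$. By (2), (4) and (10),
$$L_\pi(Z_\pi)-L_\pi(W_\pi)\le4/\Lambda^2 .$$
If $z_i>0$, then $\phi_i<\Lambda$, and hence $\phi_iv_i\ge\theta\phi_i^{1-1/\alpha}\ge\theta\Lambda^{1-1/\alpha}$. Since $0\le z_i\le w_i=v_i^2/(\phi_iv_i)$,
$$\|Z_\pi\|_1\le T:=4\sqrt{\kappa r}\,\Lambda^{1/\alpha-1}.$$

*Step 3: all groups at once.* Fix any $W$. The function $\sum_a\pi_a[L_a(Z)-L_a(W)]$ is linear in $\pi$ and convex in $Z$. For every $\pi$, Step 2 bounds its minimum over the ball $\|Z\|_1\le T$ by $4/\Lambda^2$. By the minimax theorem, a single $Z$ in this ball satisfies $L_a(Z)\le L_a(W)+4/\Lambda^2$ for all $a$.

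Since $\|\Delta_a\|_1\le\sqrt r\le T$, Lemma 2 applies with $p=1$. Truncating $Z$ to rank $R$ adds at most $4\kappa T^2/R=64/\Lambda^2$ to each loss. The total is $68/\Lambda^2$. ∎

### A.5 Six groups and three groups

**The construction.** Assume $\tau\ge36$. Index the coordinates by the vertices of a binary tree of depth $H\ge1$ with root $o$, and put $E=e_oe_o^\top$. Properly colour the edges with three colours, omitting colour 3 at the root.

Let $x=\sqrt2-1$, so that $1-x=\sqrt2\,x$. To the edge from a parent $u$ to a child $u'$, attach the vectors $p_\pm=\sqrt x\,e_u\pm\sqrt{1-x}\,e_{u'}$. Let $P_c^\pm$ be the sum of $p_\pm p_\pm^\top$ over the edges of colour $c$. These edges are disjoint, so $P_c^\pm$ is an orthogonal projection.

Group $(c,\pm)$ has factors $(I+\tau P_c^\pm,\ I+\tau P_c^\mp)$ and target $0$, with one exception. For the group $\star=(3,+)$, raise the $(o,o)$ entry of both factors to $\sqrt\lambda$, where $1\le\lambda\le\kappa$, and set $\Delta_\star=E/\sqrt\lambda$. All six pairs are admissible, $F_\star E=\lambda E$, and $L_\star(0)=1$.

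Write $\mathcal F=\sum_aF_a$ and $Q=\sum_aL_a$. Before the change at the root,
$$\mathcal F(W)=6W+\tau(\Pi W+W\Pi)+\tau^2\sum_{c,\pm}P_c^\pm WP_c^\mp,\qquad\Pi=\sum_{c,\pm}P_c^\pm .$$
The matrix $\Pi$ is diagonal. Its entries are $4x$ at the root, $2(1-x)$ at the leaves and $2\sqrt2$ elsewhere, so $\Pi\succeq I$. The change at the root only increases $\mathcal F$. Hence $\mathcal F\succeq2\tau I$.

For diagonal $W$, the change at the root adds $(\lambda-1)W_{oo}E$, and each edge contributes
$$2\big(xW_{uu}-(1-x)W_{u'u'}\big)\big(xe_ue_u^\top-(1-x)e_{u'}e_{u'}^\top\big)$$
to the sum multiplying $\tau^2$. So $\mathcal F$ preserves the space $\mathcal R$ of diagonal matrices whose entries depend only on depth. This space contains $F_\star\Delta_\star$, and $\mathcal F$ is positive definite and self-adjoint. Orthogonal projection onto $\mathcal R$ therefore never increases $Q$.

Write the entries at depth $k$ as $2^{-k/2}y_k$. There are $2^{k+1}$ edges between depths $k$ and $k+1$, so on $\mathcal R$,
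$$Q=(\sqrt\lambda\,y_0-1)^2+\sum_{k=0}^H\mu_ky_k^2+S\sum_{k=0}^{H-1}(y_k-y_{k+1})^2.\tag{11}$$
Here $0<\mu_k\le6+4\sqrt2\,\tau\le8\tau$ and $S=4x^2\tau^2\in[\tau^2/2,\tau^2]$.

**Proof of Theorem 3(ii).** Let $n=\lceil R/r\rceil$, and let $j$ be least with $2^j>n$. Take
$$H=j+\lfloor\sqrt\tau\rfloor,\qquad\lambda=\tau^{3/2},\qquad\omega=6/\sqrt\tau\le1 .$$
The minimizer of (11) has $y_H\ne0$, since otherwise stationarity would force $y=0$, which violates the equation at the root. Its ratios $\rho_k=y_{k-1}/y_k-1$ satisfy
$$\rho_k=\frac{\mu_k}S+\frac{\rho_{k+1}}{1+\rho_{k+1}}\quad(1\le k\le H),\qquad\rho_{H+1}:=0 .$$
Since $\mu_k/S\le16/\tau\le\omega^2/(1+\omega)$, backward induction gives $0\le\rho_k\le\omega$. Stationarity at the root now yields
$$y_0\ge\frac{\sqrt\lambda}{\lambda+8\tau+S\omega}\ge\frac{\tau^{-3/4}}9,\qquad y_k\ge y_0e^{-\omega k}.$$

The singular values $2^{-k/2}y_k$ decrease with depth, and the largest $n$ of them lie at depths less than $j$. Lemma 1, with uniform weights and $\mu=\tau/3$, gives
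$$\operatorname{gap}(R)\ge\frac\tau3\sum_{k=j}^Hy_k^2\ge\frac{e^{-12}}{243}\,e^{-2\omega j}.$$
Finally, $2^j\le4R/r$ and $2\omega/\log2\le18\kappa^{-1/4}$.

The stated budget follows by solving (i) and (ii) for $R$. For $K>6$, duplicate a group. ∎

**Proof of Theorem 4.** *Six groups.* Take $H=\lceil\sqrt\tau\rceil$ and $\lambda=17\tau^{3/2}/\varepsilon$, which is at most $\kappa$ for large $\kappa$. The profile $y_k=\lambda^{-1/2}(1-k/H)$ gives an update $W$ with
$$Q(W)\le(8\tau H+\tau^2/H)/\lambda\le\varepsilon .$$

Put $k=\lfloor\varepsilon^3\sqrt\tau/4000\rfloor$, and let $Z$ have rank at most $2^{k/2}$. We may assume $L_a(Z)\le1$ for all $a$. Then $Q(Z)\le6$ and $\|Z\|_2\le1$. The projection of $Z$ onto $\mathcal R$ has coordinates
$$z_j=2^{-j/2}\sum_{\operatorname{depth}(u)=j}Z_{uu}.$$
The rank bound gives $|z_k|\le2^{-k/2}\|Z\|_1\le2^{-k/4}$. By (11) and Cauchy–Schwarz, $|z_0-z_k|\le\sqrt{12k}/\tau$. Thus, for large $\kappa$,
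$$\sqrt\lambda\,|Z_{oo}|\le\sqrt{12k\lambda}/\tau+\sqrt\kappa\,2^{-k/4}\le\varepsilon/2 .$$
Since $F_\star E=\lambda E$, it follows that $L_\star(Z)\ge(\sqrt\lambda Z_{oo}-1)^2\ge1-\varepsilon$.

*Three groups.* Start from the instance just built, with mismatch $\kappa_0$ and accuracy $\delta=\varepsilon/3$, and number its groups $0,\dots,5$. Put $s=36\kappa_0/\delta^2$. On six copies of its coordinate space, let $P$ project onto the vectors whose six components are equal. Define:

| Group | $G$ | $C$ | Target |
|---|---|---|---|
| I | $\bigoplus_is^iG_i$ | $\bigoplus_is^{-i}C_i$ | $\bigoplus_i\Delta_i$ |
| II | $\bigoplus_is^{-i}I$ | $\bigoplus_is^iI$ | $0$ |
| III | $P+s(I-P)$ | $P+s^{-1}(I-P)$ | $0$ |

All three Fishers lie between $s^{-5}I$ and $s^5\kappa_0I$. They are therefore $\kappa$-matched with $\kappa=s^{10}\kappa_0=(36/\delta^2)^{10}\kappa_0^{11}$.

At $W\oplus\dots\oplus W$, group I has loss $Q(W)\le\delta$. The other two have loss $6\|W\|_2^2\le2\delta$, because $5\|W\|_2^2\le Q(W)$.

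Now let the block matrix $Z=(Z_{ij})$ have all three losses at most $1$. Groups I and II bound the squared norms of its strictly lower and strictly upper block parts by $1/s$ each. Group III gives $\|(I-P)ZP\|_2^2\le1/s$. Let $Z^{\rm d}$ be the block-diagonal part of $Z$, and put $\bar Z=\frac16\sum_iZ_{ii}$. Then
$$\sum_i\|Z_{ii}-\bar Z\|_2^2=6\|(I-P)Z^{\rm d}P\|_2^2\le6(1+\sqrt2)^2/s\le36/s .$$
Since $L_i(Z_{ii})\le L_{\rm I}(Z)$, the triangle inequality gives $\sqrt{L_i(\bar Z)}\le\sqrt{L_{\rm I}(Z)}+\delta$ for every $i$.

Also $\operatorname{rank}\bar Z\le6\operatorname{rank}Z$. If $6\operatorname{rank}Z\le\exp(c_\delta\kappa_0^{1/4})$, the six-group result therefore gives
$$L_{\rm I}(Z)\ge(\sqrt{1-\delta}-\delta)^2\ge1-\varepsilon .$$
As $\kappa_0^{1/4}=\Theta_\varepsilon(\kappa^{1/44})$, the claim follows. ∎

### A.6 Audits and scope

**Proof of Proposition 1.** (i) Write $q_a(X)=\langle X,F_aX\rangle$. Choose a nonzero $u$ in the column space of $B$ and a nonzero $v$ in the row space of $A$. All matrices $xv^\top$ and $uy^\top$ are reachable directions, and
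$$q_a(xy^\top)=q_a(xv^\top)\,q_a(uy^\top)/q_a(uv^\top).$$
So $q_a/q_1\in[\rho^{-3},\rho^3]$ on rank-one matrices. After whitening by $F_1$, the operator $F_a$ has an orthonormal eigenbasis of rank-one matrices. Hence $F_0=\rho^{-3}F_1$ witnesses $\rho^6$-matching.

(ii) Replace $G_a$ by $G_a\oplus\bigoplus_{b\ne a}G_b\oplus I_m$, treat $C_a$ likewise, and pad the targets with zeros. All factors have spectrum in $[1,\sqrt\kappa]$, so the pairs remain admissible. The Fishers now have the same spectrum. Restricting an update to the original block increases neither its rank nor any loss, so Theorem 4 still holds.

At $B=0$ we have $F_a^{\rm R}=G_a\otimes AC_aA^\top$. As $m\to\infty$, $AC_aA^\top/m\to I$ in probability. Moreover $\operatorname{tr}G_a=\operatorname{tr}G_b$, $\|G_a-G_b\|_2=O(1)$ and $\|G_a\|_2\ge\sqrt m$. Both inequalities follow for large $m$. ∎

**Remark 1 (Two groups).** Congruences on the two sides turn $F_1$ and $F_2$ into entrywise multiplication by $a_i\in[1/\kappa,\kappa]$ and by $b_j>0$. In these coordinates $(W_\pi)_{ij}=g_{ij}/(\pi_1a_i+\pi_2b_j)$, with $\operatorname{rank}g\le2r$.

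Split the rows into $O(\log2\kappa)$ classes on which $a_i$ varies by a factor of at most two. On each class, expand the reciprocal as a geometric series about the midpoint and keep $k$ terms. The result has rank $O(rk\log2\kappa)$ and entrywise relative error at most $3^{-k}$. Since $\langle W_\pi,F_aW_\pi\rangle\le\kappa$, each loss changes by $O(\kappa3^{-k})$.

**Remark 2 (Nonquadratic losses).** Let $L_a$ be $C^2$, satisfy A2, and have minimum $0$ at $\Delta_a$. Suppose half its Hessian is everywhere an average of admissible Kronecker operators. Integrating along a segment gives $\frac12\nabla L_a(X)=F_{a,X}(X-\Delta_a)$, where $F_{a,X}$ is again such an average.

At a Pareto point, the proof of (6) applies with these operators and with $\|g_\pi\|_p\le\kappa r^{\alpha/2}$. Lemma 2 follows from the mean value theorem. This proves the upper bound of Theorem 1 with $\kappa^3$ in place of $\kappa^2$.

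**Remark 3 (Arbitrary Fishers).** In width $d$, let $E=e_1e_1^\top$ and $Y=E+(I-E)/\sqrt{d-1}$. For $\delta>0$ take
$$F_1=I,\quad\Delta_1=E,\qquad F_2(X)=X+\delta\langle X,Y\rangle Y,\quad\Delta_2=0 .$$
Both Fishers lie between $I$ and $(1+2\delta)I$. Equal weights give $W_\pi=E/2-tY$, with $t=\delta/(4+4\delta)$. By (2),
$$\operatorname{gap}(R)\ge t^2\Big(1-\frac R{d-1}\Big),$$
which tends to $t^2$ as $d\to\infty$ for every fixed $R$.
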